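\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\atn}{\hat A}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The source with unknown mean that is easiest to compress universally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attenuation of a collection of densities is the smallest factor within which one density can dominate all of them. For $n$ i.i.d.\ samples from a Gaussian with variance 1 and mean in an interval of length $\alpha>0$, it equals $1+\alpha\sqrt{n/2\pi}$. We ask which density of variance 1, used in place of the Gaussian, has the least attenuation. We show that for each $n$ there is exactly one such density up to translation, and that it does not depend on $\alpha$. It is symmetric and log-concave, and when centered its support is exactly $[-\sqrt{2n+1},\sqrt{2n+1}]$. For $n\ge2$ it is continuous and has infinite Fisher information, although Fisher information is what the asymptotic theory would have us minimize. The least attenuation is $1+\alpha c_n$, where $c_n=\sqrt{n/2\pi}\,\bigl(1-\frac{3}{64n^2}+\cO(n^{-3})\bigr)$. The Gaussian is therefore never optimal, but its relative loss is only of order $n^{-2}$. If the $r$th absolute moment, $r\ge1$, is bounded by 1 instead, the optimal density is again unique and its support has radius $(nr+1)^{1/r}$.
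\end{abstract}

A universal code must describe data without knowing which source in a collection $\mathcal P$ produced it. In Shtarkov's worst case formulation~\cite{sht}, the price of this ignorance is the smallest $A$ for which some density $q$ satisfies $p\le Aq$ for all $p\in\mathcal P$. It equals the integral of the upper envelope of $\mathcal P$. Orlitsky and Santhanam~\cite{os} call it the \emph{attenuation} and compute it exactly for several collections of Gaussians. For $n$ i.i.d.\ samples with variance 1 and mean in $[-\alpha/2,\alpha/2]$, they obtain
\begin{equation}\label{eq:gauss}
1+\alpha\sqrt{\frac n{2\pi}}.
\end{equation}
Mourtada~\cite{mou} later expressed the Gaussian attenuation for any convex body of mean vectors through its intrinsic volumes.

Among sources of a given variance, the Gaussian has the largest entropy. When we count the cost of not knowing the mean, it appears to be at the opposite extreme. For a regular density with Fisher information $J$, Rissanen's formula~\cite{ris} gives attenuation asymptotic to $\alpha\sqrt{nJ/2\pi}$, and at variance 1 we have $J\ge1$, with equality only for the Gaussian. Since~\eqref{eq:gauss} is exact, it is natural to ask if it is the least possible attenuation at a given length $n$. If it is not, which source is the easiest, and how much easier is it?

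To state the question formally, let $f$ be a density on $\reals$ and let $\alpha>0$. Let $f_\alpha^n$ be the collection of the densities $p_\mu(\x)=\prod_{i=1}^nf(x_i-\mu)$ with $|\mu|\le\alpha/2$. Its attenuation is
\[
\atn(f_\alpha^n)=\sup_{\Theta}\int\max_{\mu\in\Theta}p_\mu(\x)\,d\x,
\]
where $\Theta$ ranges over the finite subsets of $[-\alpha/2,\alpha/2]$. We fix $r\ge1$ and minimize $\atn(f^n_\alpha)$ over all densities with $\int|x|^rf(x)\,dx\le1$. Translating $f$ does not change the attenuation, so $r=2$ is the variance constraint.

\begin{remark}
Using finite sets $\Theta$ makes the attenuation insensitive to changes of $f$ on null sets, and we identify densities that agree almost everywhere. The pointwise definition in~\cite{os} never gives a smaller value. It gives the same value for continuous and for uniform densities, which include all the minimizers below.
\end{remark}

The closest earlier work concerns privacy, where $\log\atn(f_\alpha^n)$ is the maximal leakage~\cite{iwk} of a secret $\mu$ released $n$ times with independent noise. For $n=1$ the attenuation is at least $1+\alpha\|f\|_\infty$, and uniform noise is optimal. For symmetric unimodal noise of given variance this follows from Issa, Esposito and Gastpar~\cite{ieg}. P\"a\"akk\"onen~\cite{paa} proved it for all noise laws and general costs, and lists the single release among the limitations of the model. In differential privacy, the limit of many releases and small sensitivity again leads to minimizing Fisher information~\cite{sch}, and noise for a moderate number of releases has been optimized numerically~\cite{gil}. We know of no earlier solution of our problem for any $n\ge2$.

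Theorem~\ref{thm:unique} shows that for every $n$ and $r$ the minimizer is unique, even, log-concave and independent of $\alpha$. It is uniform for $n=1$, and for $n=r=2$ it is the parabolic density of Hodges and Lehmann~\cite{hl}. For $n\ge3$ we have no closed form for it. Nevertheless, Theorem~\ref{thm:support} gives an identity in distribution that it satisfies, determines its support exactly, and shows that its Fisher information is infinite. For $r=2$, Theorem~\ref{thm:bound} bounds the gain over the Gaussian at every $n\ge2$, and Theorem~\ref{thm:sharp} finds the asymptotic gain with its constant.

We use the following notation. Vectors are in bold, and $\mathbf 1$ is the all-ones vector. The variables $U_i$ are independent and uniform on $(0,1)$, and $Z,Z_i$ are independent standard Gaussians with density $\phi$ and distribution function $\Phi$. The distribution and quantile functions of $f$ are $F$ and $Q$, so the constraint reads $\|Q\|_r\le1$ in $L^r(0,1)$. We write $a_\pm=\max(\pm a,0)$.

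\section{Unknown mean and a given shape}

If $f$ is log-concave, or positive and continuously differentiable, we call $I=f\circ Q$ its \emph{profile} and $\rho=-f'/f$ its \emph{score}. Then
\[
Q'=1/I\qquad\text{and}\qquad \psi:=-I'=\rho\circ Q,
\]
with right derivatives where needed. The profiles of log-concave densities are exactly the positive concave functions on $(0,1)$, and the profile determines the density up to translation~\cite[Proposition A.1]{bob}. We extend such an $I$ to $[0,1]$ by continuity and let
\[
N(I)=\frac12\,\E\Bigl|\sum_{i=1}^n\psi(U_i)\Bigr|+\frac n2\bigl(I(0)+I(1)\bigr).
\]
The functional $N$ is positive, convex and homogeneous of degree one, and is unchanged by the reflection $u\mapsto1-u$. If $I(0)=I(1)=0$, then $\E\psi(U_1)=0$ and $N(I)=\E\bigl(\sum_i\psi(U_i)\bigr)_+$.

We first extend~\eqref{eq:gauss}, which is the case $\psi=\Phi^{-1}$ of the following lemma.

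\begin{lemma}\label{lm:exact}
If $f$ is log-concave with profile $I$, then $\atn(f_\alpha^n)=1+\alpha N(I)$.
\end{lemma}
\begin{proof}
For each $\x$, the function $\mu\mapsto p_\mu(\x)$ is unimodal. Hence for $\mu_0<\dots<\mu_m$,
\[
\max_jp_{\mu_j}=p_{\mu_0}+\sum_{j=1}^m(p_{\mu_j}-p_{\mu_{j-1}})_+ .
\]
The integral of this is $1+\sum_jd(\mu_j-\mu_{j-1})$, where $d(h)=\frac12\|p_h-p_0\|_1$.

The distributional derivative of $p_0$ along $\mathbf 1$ is a finite signed measure. Its absolutely continuous part is $-p_0(\x)\sum_i\rho(x_i)$. Its singular part comes from the jumps of $f$ at the ends of its support, which lie on distinct hyperplanes and have total mass $n(I(0)+I(1))$. So its total variation is $2N(I)$. As for any function of bounded variation, it follows that $d(h)\le hN(I)$ and that $d(h)/h\to N(I)$ as $h\downarrow0$. The first fact gives the upper bound. The second, applied to equally spaced means, gives the lower bound.
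\end{proof}

Before treating general $n$, we minimize $N$ over even log-concave densities at the two shortest lengths.

\begin{example}[Length 1]\label{eg:one}
Here $N(I)=I(1/2)=f(0)$. Among densities with a given upper bound, the centered uniform density that attains the bound has the least $r$th moment. So the minimizer is uniform on $[-R,R]$, where $R^r=r+1$.
\end{example}

\begin{example}[Length 2]\label{eg:two}
The sum $\psi(U_1)+\psi(U_2)$ is almost surely nonnegative when $U_1+U_2>1$ and nonpositive otherwise. Therefore
\[
N(I)=2\,\E\bigl[I(1-U_1)-I(1)\bigr]+2I(1)=2\int_0^1I=2\int f^2 .
\]
Let $R^r=2r+1$ and $f_2(x)=\frac{r+1}{2rR}(1-|x/R|^r)_+$, a log-concave density with $r$th absolute moment 1. If $f$ meets the constraint, then $\int ff_2\ge\frac{r+1}{2rR}(1-R^{-r})=\int f_2^2$, and so $\int f^2\ge2\int ff_2-\int f_2^2\ge\int f_2^2$. Thus $f_2$ is a minimizer. For $r=2$ this minimization of $\int f^2$ is the one in~\cite{hl}, and the attenuation is
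\[
1+\frac{6\alpha}{5\sqrt5}\approx1+0.5367\alpha,\qquad\text{against}\qquad1+\frac\alpha{\sqrt\pi}\approx1+0.5642\alpha
\]
for the Gaussian.
\end{example}

For other densities the likelihood can have many modes, and the proof of Lemma~\ref{lm:exact} breaks down. We handle them by passing to the least concave majorant of the profile. Feng, Kao, Xu and Samworth~\cite{fkxs} used this construction to find the convex loss with the least asymptotic variance. The next lemma shows that it does not increase the attenuation, for any $n$ and $\alpha$.

\begin{lemma}\label{lm:hull}
Let $f$ be positive and continuously differentiable with $f'$ integrable, and let $\bar I$ be the least concave majorant of its profile $I$. Then $\bar I(0)=\bar I(1)=0$ and $\atn(f^n_\alpha)\ge1+\alpha N(\bar I)$.
\end{lemma}
\begin{proof}
The profile $I$ is absolutely continuous on $[0,1]$ and vanishes at both ends. So $\bar I$ is continuous, vanishes at both ends, and is affine on each component of $\{\bar I>I\}$. Let $\bar\psi=-\bar I'$ and
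\[
D=\Bigl\{\x:\sum_i\bar\psi(F(x_i))>0\Bigr\}.
\]
Let $h=\alpha/m$, $\mu_j=-\alpha/2+jh$ and $D_j=D+\mu_j\mathbf 1$. Since $\bar\psi$ is nondecreasing, $D_0\supseteq D_1\supseteq\cdots$. Bound the envelope below by $p_{\mu_0}$ outside $D_0$, by $p_{\mu_j}$ on $D_{j-1}\setminus D_j$ for $0<j<m$, and by $p_{\mu_m}$ on $D_{m-1}$. This gives
\[
\atn(f_\alpha^n)\ge1+m\int_D(p_h-p_0)\,d\x .
\]
As $m\to\infty$, $(p_h-p_0)/h$ converges in $L^1$ to $p_0(\x)\sum_i\rho(x_i)$. Hence
\[
\atn(f_\alpha^n)\ge1+\alpha\sum_i\E\Bigl[\psi(U_i);\ \sum_j\bar\psi(U_j)>0\Bigr].
\]
Given the variables other than $U_i$, the event restricts $U_i$ to an interval with endpoints $u_*$ and 1. Either $u_*\in\{0,1\}$ or $\bar\psi$ is not constant near $u_*$. In both cases $I(u_*)=\bar I(u_*)$, that is, $\int_{u_*}^1\psi=\int_{u_*}^1\bar\psi$. We may therefore replace $\psi$ by $\bar\psi$, and the sum becomes $N(\bar I)$.
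\end{proof}

For an arbitrary $f$ with $\|Q\|_r<\infty$, we apply the lemma to the convolution of $f$ with the density of $\eps Z$. Denote its quantile function and profile by $Q_\eps$ and $I_\eps$. A maximum of convolutions with a density is at most the convolution of the maximum, so smoothing does not increase the attenuation. Moreover, the monotone coupling minimizes $L^r$ distance. Thus
\begin{equation}\label{eq:smooth}
\atn(f_\alpha^n)\ge1+\alpha N(\bar I_\eps)\qquad\text{and}\qquad\|Q_\eps-Q\|_r\le\eps\|Z\|_r .
\end{equation}

\section{Unknown mean and the best shape}\label{sec:best}

Let $\cC$ be the set of positive concave functions on $(0,1)$ with $I(u)=I(1-u)$. For any positive continuous $I$, let
\[
Q_I(u)=\int_{1/2}^u\frac{dv}{I(v)},\qquad\sigma(I)=\|Q_I\|_r,\qquad\text{and let}\qquad c_n=\inf_{I\in\cC}N(I)\sigma(I).
\]
The product $N\sigma$ is unchanged when $I$ is multiplied by a positive constant. We suppress the dependence on $r$, and write $\ell(u)=\min(u,1-u)$.

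For $I\in\cC$ we have $\frac12\E|\psi(U_1)|=I(1/2)-I(0)$. Since $|a-b|=a+b-2\min(a,b)$, it follows that
\begin{equation}\label{eq:min}
N(I)=nI(1/2)-\E\min\Bigl(\sum_i\psi(U_i)_+,\ \sum_i\psi(U_i)_-\Bigr).
\end{equation}

\begin{lemma}\label{lm:exist}
Exactly one $I\in\cC$ has $\sigma(I)=1$ and $N(I)=c_n$. In particular, $c_n>0$.
\end{lemma}
\begin{proof}
Normalize a minimizing sequence by $I(1/2)=1$. Concavity gives $2\ell\le I\le1$ and $|\psi|\le1/\ell$. A subsequence therefore converges pointwise on $(0,1)$ to a member of $\cC$, and its derivatives converge almost everywhere. Since $|Q_I|\le\frac12\ln\frac1{2\ell}$, the values of $\sigma$ converge by dominated convergence. The minimum in~\eqref{eq:min} is zero if $n=1$. Otherwise it is at most $n$ times the second largest of the $|\psi(U_i)|$, and hence at most the integrable variable $n\sum_{i<j}1/\max(\ell(U_i),\ell(U_j))$. So the values of $N$ converge too, and the infimum is attained.

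Suppose $I_1\ne I_2$ are minimizers with $\sigma=1$, and let $I$ be their average. Then $N(I)\le c_n$. By strict convexity of $t\mapsto1/t$, we have $|Q_I|\le\frac12(|Q_{I_1}|+|Q_{I_2}|)$, strictly on a set of positive measure. Thus $\sigma(I)<1$, a contradiction.
\end{proof}

Let $f_n$ be the even log-concave density with this profile. Examples~\ref{eg:one} and~\ref{eg:two} identify $f_1$ and $f_2$. We now show that $f_n$ is optimal among all densities.

\begin{theorem}\label{thm:unique}
Let $n\ge1$, $r\ge1$ and $\alpha>0$. Every density $f$ with $\int|x|^rf\le1$ satisfies
\[
\atn(f_\alpha^n)\ge1+\alpha c_n,
\]
with equality if and only if $f=f_n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:exact}, $f_n$ attains the bound. For a function $T$ on $(0,1)$, let $T^o(u)=\frac12(T(u)-T(1-u))$, and note that $\|T^o\|_r\le\|T\|_r$.

\paragraph*{Log-concave densities}
Consider any log-concave density, with profile $I$ and quantile function $Q$. Let $I^s(u)=\frac12(I(u)+I(1-u))$. Then $I^s\in\cC$ and $N(I^s)\le N(I)$. Convexity of $1/t$ gives $|Q_{I^s}|\le|Q^o|$, strictly on a set of positive measure unless $I=I^s$. Hence
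\begin{equation}\label{eq:sym}
c_n\le N(I)\,\|Q^o\|_r,\qquad\text{strictly unless }I\in\cC.
\end{equation}
With Lemma~\ref{lm:exact}, this proves the bound for log-concave $f$. If equality holds, then $I\in\cC$, $N(I)=c_n$ and $\|Q^o\|_r=\|Q\|_r=1$. By Lemma~\ref{lm:exist}, $f$ is then $f_n$ translated by some $t$. Now $\frac12(|x+t|^r+|x-t|^r)\ge|x|^r$, strictly when $|x|<|t|$, so the moment constraint forces $t=0$.

\paragraph*{All densities}
Write $\atn(f_\alpha^n)=1+\alpha a$, where we may assume $a<\infty$. By~\eqref{eq:smooth}, $0<N(\bar I_\eps)\le a$. Let $\bar Q_\eps=Q_\eps(1/2)+Q_{\bar I_\eps}$, which is the quantile function of a log-concave density, and let $\Delta_\eps=Q_\eps-\bar Q_\eps$. Since $\bar I_\eps\ge I_\eps$, the function $\Delta_\eps$ is nondecreasing, and it vanishes at $1/2$. So $\Delta_\eps^o$ and $\bar Q_\eps^o$ have the same sign, and $|\Delta_\eps^o|\ge\frac12|\Delta_\eps|$. Using~\eqref{eq:sym},
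\[
\|Q_\eps\|_r^r\ \ge\ \|\bar Q_\eps^o\|_r^r+\|\Delta_\eps^o\|_r^r\ \ge\ (c_n/a)^r+2^{-r}\|\Delta_\eps\|_r^r .
\]
As $\eps\to0$ the left side tends to $\|Q\|_r^r\le1$, so $a\ge c_n$. If $a=c_n$, then $\Delta_\eps\to0$ and $\bar Q_\eps\to Q$ in $L^r$. A weak limit of log-concave distributions is log-concave, so the first case applies and $f=f_n$.
\end{proof}

In the two examples, the radius of the support satisfied $R^r=r+1$ and $R^r=2r+1$. The next theorem shows that this pattern continues.

\begin{theorem}\label{thm:support}
For all $n\ge1$ and $r\ge1$, the support of $f_n$ is $[-R,R]$, where
\[
R=(nr+1)^{1/r}.
\]
For $n\ge2$, $f_n$ is continuous on $\reals$ and its score $\rho$ has the following properties. Let
\[
\tau(x)=\frac1{f_n(x)}\int_{|x|}^Ry^{r-1}f_n(y)\,dy,\qquad|x|<R.
\]
Then $\frac{c_n}n\tau$ is a probability density. If $Y$ has this density and $X_1,X_2,\dots$ are i.i.d.\ with density $f_n$, then
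\begin{equation}\label{eq:law}
\rho(Y)\ \overset{d}{=}\ \rho(X_1)+\dots+\rho(X_{n-1}).
\end{equation}
Moreover, the Fisher information $\E\rho(X_1)^2$ is infinite.
\end{theorem}
\begin{proof}
Example~\ref{eg:one} covers $n=1$, so let $n\ge2$. Write $f=f_n$ and $c=c_n$, let $I$ be the profile of $f$, and for now let $R\in(0,\infty]$ denote the radius of its support.

\paragraph*{No jump at the ends}
Suppose $b=I(0)>0$. For $0<t<1/2$, let $I_t=I-b(1-\ell/t)_+$. Then $I_t\in\cC$, $I_t(1/2)=I(1/2)$ and $I_t\ge b\min(1,\ell/t)$. Passing from $I$ to $I_t$ adds $b/t$ to $\psi$ on $(1-t,1)$ and subtracts it on $(0,t)$. Neither sum in~\eqref{eq:min} decreases. On the event $\{U_1<t,\ U_2>1-t\}$, which has probability $t^2$, both increase by at least $b/t$. Hence $N(I_t)\le c-bt$. On the other hand,
\[
|Q_{I_t}-Q_I|\le\frac tb\Bigl(\ln\frac t\ell\Bigr)_+,
\]
and the right side has $L^r$ norm $\cO(t^{1+1/r})$. So $N(I_t)\sigma(I_t)<c$ for small $t$, a contradiction. Thus $I(0)=I(1)=0$, and $f$ is continuous.

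\paragraph*{The first variation}
Let $B\subset(1/2,1)$ be a compact interval, and let $\eta=1_B-1_{1-B}$ and $h(u)=\int_u^1\eta$. The function $h$ is symmetric about $1/2$ and vanishes near 0 and 1, so $I+\eps h>0$ for small $|\eps|$. As $I+\eps h$ need not be concave, let $\psi^*$ be the nondecreasing rearrangement of $\psi+\eps\eta$, and let $I^*(u)=\int_u^1\psi^*$. Then $I^*\ge I+\eps h$. Since $(\psi+\eps\eta)(U_1)$ has a symmetric distribution, $I^*$ belongs to $\cC$ and vanishes at both ends. With $S=\sum_i\psi(U_i)$, we get
\begin{equation}\label{eq:pert}
c\le N(I^*)\sigma(I^*)\le\frac12\,\E\Bigl|S+\eps\sum_i\eta(U_i)\Bigr|\cdot\sigma(I+\eps h).
\end{equation}
Differentiating the second factor, and then using Fubini's theorem and $v=F(x)$,
\[
\frac{d}{d\eps}\sigma(I+\eps h)\Big|_{\eps=0}=-2\int_{1/2}^1Q(u)^{r-1}\int_{1/2}^u\frac{h(v)}{I(v)^2}\,dv\,du=-2\int_B\int_0^{Q(u)}\tau(x)\,dx\,du .
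\]
In the first factor, $S+\eps\sum_i\eta(U_i)$ is the average of the $2n$ variables $S+2n\eps1_B(U_i)$ and $S-2n\eps1_{1-B}(U_i)$. By symmetry they all have the same mean absolute value, so this factor is at most $\frac12\E|S+2n\eps1_B(U_n)|$.

Let $G$ be the distribution function of the symmetric variable on the right of~\eqref{eq:law}. At $\eps=0$ the last bound equals $c$, and its right and left derivatives are
\[
2n\int_B\bigl(G(\psi(u))-\tfrac12\bigr)du\qquad\text{and}\qquad2n\int_B\bigl(G(\psi(u)-)-\tfrac12\bigr)du .
\]
Let $\eps\to0$ in~\eqref{eq:pert} from each side. Since $B$ is arbitrary, we obtain
\begin{equation}\label{eq:el}
G(\rho(x)-)\ \le\ K(x):=\frac12+\frac cn\int_0^x\tau\ \le\ G(\rho(x))
\end{equation}
for almost every $x\in(0,R)$, and by symmetry for almost every $x\in(-R,R)$.

\paragraph*{The identity in distribution}
By~\eqref{eq:el}, $\tau$ is integrable. Suppose $\rho\le L$ for some constant $L$. Then $I(u)\le L(1-u)$, which gives both $R=\int_{1/2}^11/I=\infty$ and $\tau(x)\ge x^{r-1}/L$ for $x>0$. This contradicts integrability. So $\rho(x)\to\infty$ as $x\uparrow R$, and~\eqref{eq:el} shows that $K(x)\to1$. Thus $\frac cn\tau$ is a density with distribution function $K$. The variable $K(Y)$ is uniform, and by~\eqref{eq:el}, $\rho(Y)$ is almost surely a quantile of $G$ at level $K(Y)$. Quantiles are unique at all but countably many levels, so~\eqref{eq:law} follows.

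\paragraph*{The support}
The function $\tau$ is locally absolutely continuous, and its definition gives
\[
\bigl(\tau(x)+|x|^r/r\bigr)'=\rho(x)\tau(x)
\]
almost everywhere. The right side is integrable by~\eqref{eq:law}, so $\tau(x)+|x|^r/r$ is bounded and $R<\infty$. Since $f$ is nonincreasing on $(0,R)$, we have $\tau(x)\le R^{r-1}(R-x)\to0$ as $x\uparrow R$. Therefore
\[
\int_x^R\rho\tau=\frac{R^r-|x|^r}r-\tau(x),\qquad\text{while}\qquad\int_{-R}^y\rho f=-f(y).
\]
Let $X$ have density $f$ and be independent of $Y$. By~\eqref{eq:law} and symmetry, $\rho(Y)-\rho(X)$ is distributed as $S$. As $\rho$ is nondecreasing and $\E|X|^r=1$,
\begin{align}
c=\E\bigl(\rho(Y)-\rho(X)\bigr)_+&=\E[\rho(Y);X<Y]-\E[\rho(X);X<Y]\nonumber\\
&=\frac cn\Bigl(\frac{R^r-1}r-\int\tau f\Bigr)+\frac cn\int f\tau=\frac cn\cdot\frac{R^r-1}r .\label{eq:radius}
\end{align}
Hence $R^r=nr+1$.

\paragraph*{The Fisher information}
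Suppose it is finite, and let $T(u)=\int_u^1\psi^2$. Then $T>0$ on $(0,1)$, $T(u)\to0$ as $u\to1$, and $I(u)^2\le(1-u)T(u)$ by the Cauchy--Schwarz inequality. Substituting $u=F(x)$,
\[
\int\rho^2\tau\ \ge\ Q(3/4)^{r-1}\int_{3/4}^1\frac{(1-u)\psi(u)^2}{I(u)^2}\,du\ \ge\ Q(3/4)^{r-1}\int_{3/4}^1\frac{-T'}{T}=\infty .
\]
But~\eqref{eq:law} gives $\E\rho(Y)^2=(n-1)\E\rho(X)^2<\infty$, a contradiction.
\end{proof}

\section{Variance 1 and the comparison with Gaussians}

In this section $r=2$. By Theorems~\ref{thm:unique} and~\ref{thm:support} the Gaussian is never a minimizer, so $c_n<\sqrt{n/2\pi}$ for every $n$. We now measure the gap for $n\ge2$. The next lemma is a finite sample version of the argument of Gastwirth and Wolff~\cite{gw} for the Chernoff--Savage theorem on rank tests~\cite{cs}.

\begin{lemma}\label{lm:cs}
Consider a log-concave density whose profile $I$ vanishes at 0 and 1, and let $x(z)=Q(\Phi(z))$. Let $\chi$ be a smooth odd bijection of $\reals$ with $\chi'>0$, and let $g$ be the density of $V=\sum_{i=1}^{n-1}\chi(Z_i)$. For every measurable $M\ge0$,
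\[
N(I)\cdot\E\bigl[M(Z)x'(Z)\bigr]\ \ge\ n\Bigl(\E\sqrt{g(\chi(Z))\chi'(Z)M(Z)}\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
Take $U_i=\Phi(Z_i)$. The variable $\chi^{-1}(-V)$ has density $g(\chi(z))\chi'(z)$, and $I(\Phi(z))=\phi(z)/x'(z)$. Hence
\[
N(I)\ge\E\Bigl[\sum_i\psi(U_i);\ \sum_i\chi(Z_i)>0\Bigr]=n\,\E\, I\bigl(\Phi(\chi^{-1}(-V))\bigr)=n\,\E\frac{g(\chi(Z))\chi'(Z)}{x'(Z)} .
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:bound}
Let $f$ be any density with mean 0 and variance 1, and let $W=\|Q-\Phi^{-1}\|_2$ be its quadratic Wasserstein distance from the standard Gaussian. For all $n\ge2$ and $\alpha>0$,
\[
\atn(f_\alpha^n)\ \ge\ 1+\alpha\sqrt{\frac n{2\pi}}\cdot\frac{\sqrt{1-(2n-1)^{-2}}}{1-W^2/2}.
\]
In particular, $c_n\ge\sqrt{n/2\pi}\,\sqrt{1-(2n-1)^{-2}}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:cs} to $\bar I_\eps$ with $\chi(z)=z$ and $M=1$. The right side is
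\[
\frac n{\sqrt{2\pi(n-1)}}\Bigl(\E e^{-Z^2/(4(n-1))}\Bigr)^2=\sqrt{\frac n{2\pi}}\cdot\frac{2\sqrt{n(n-1)}}{2n-1}=\sqrt{\frac n{2\pi}}\sqrt{1-(2n-1)^{-2}} .
\]
Since $\bar I_\eps\ge I_\eps$, the derivative $x'$ is at most that of $Q_\eps\circ\Phi$. Gaussian integration by parts then gives $\E x'(Z)\le\E[ZQ_\eps(\Phi(Z))]$. As $\eps\to0$, this tends to $\E[ZQ(\Phi(Z))]=1-W^2/2>0$. The claim follows from~\eqref{eq:smooth}.
\end{proof}

At $n=2$ the theorem bounds $c_n/\sqrt{n/2\pi}$ below by $0.9428\ldots$, while the true value is $0.9512\ldots$. It also shows that whatever competes with the Gaussian must be close to it.

\begin{corollary}
If a density with mean 0 and variance 1 has attenuation at most~\eqref{eq:gauss} for some $n\ge2$ and $\alpha>0$, then $W\le\sqrt2/(2n-1)$. Hence $f_n$ converges to the Gaussian in Wasserstein distance, and no other fixed density with mean 0 and variance 1 matches or beats the Gaussian at infinitely many lengths.
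\end{corollary}
\begin{proof}
Theorem~\ref{thm:bound} gives $1-W^2/2\ge\sqrt{1-(2n-1)^{-2}}\ge1-(2n-1)^{-2}$.
\end{proof}

To find the asymptotic gap, we use the Hermite polynomials $H_2=z^2-1$, $H_3=z^3-3z$ and $H_4=z^4-6z^2+3$. For the rest of this section, let
\[
\eps=\frac1{n-1},\qquad\delta=\frac{3\eps}{32},\qquad\chi(z)=z+\delta H_3(z),\qquad v=\E\chi(Z)^2=1+6\delta^2 .
\]
Note that $\chi'=1+3\delta H_2\ge23/32$. Because $\chi$ depends on $n$, we prove the Edgeworth expansion that we need.

\begin{lemma}\label{lm:edge}
For $k\in\{n-1,n\}$, the variable $T=(kv)^{-1/2}\sum_{i=1}^k\chi(Z_i)$ has density $\phi(y)\bigl(1+\frac\delta kH_4(y)\bigr)+\cO(\eps^3)$, uniformly in $y$, and $\E|T|=\sqrt{2/\pi}\,\bigl(1-\frac\delta k\bigr)+\cO(\eps^3)$.
\end{lemma}
\begin{proof}
The characteristic function $\varphi(t)$ of $\chi(Z)/\sqrt v$ is real, even in $t$ and jointly smooth in $(t,\delta)$. It equals $e^{-t^2/2}$ at $\delta=0$, and the fourth cumulant is $24\delta+\cO(\delta^2)$. So for some fixed $t_0>0$ and all small $\delta$,
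\[
\ln\varphi(t)=-t^2/2+\delta t^4+\cO(\delta^2t^4+\delta t^6),\qquad|t|\le t_0 .
\]
For large $n$ and $|t|\le t_0\sqrt k$, it follows that
\[
E(t):=\varphi(t/\sqrt k)^k-e^{-t^2/2}\Bigl(1+\frac\delta kt^4\Bigr)=\cO\bigl(\eps^3(t^4+t^8)e^{-t^2/4}\bigr).
\]
The density of $\chi(Z)$ at $\chi(z)$ is $\phi(z)/\chi'(z)$, so it is unimodal and bounded uniformly in $n$. Hence $|\varphi(t)|\le C/|t|$. Also $\varphi\to e^{-t^2/2}$ locally uniformly, so $\sup_{|t|\ge t_0}|\varphi(t)|$ is bounded away from 1 for large $n$. The integral of $|E|$ over $|t|>t_0\sqrt k$ is therefore exponentially small, and $\int|E(t)|(1+t^{-2})\,dt=\cO(\eps^3)$. The two claims follow from Fourier inversion and from $\E|T|=\frac1\pi\int(1-\E e^{itT})\,t^{-2}\,dt$.
\end{proof}

\begin{theorem}\label{thm:sharp}
The least attenuation among densities of variance 1 is $1+\alpha c_n$, where, as $n\to\infty$,
\[
c_n=\sqrt{\frac n{2\pi}}\Bigl(1-\frac3{64n^2}+\cO(n^{-3})\Bigr).
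\]
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:unique}. We bound $c_n$ from both sides.

\paragraph*{Upper bound}
Define $I$ by $I(\Phi(z))=\phi(z)(1+\delta H_2(z))$. Then $\psi(\Phi(z))=\chi(z)$, so $I\in\cC$, and $I$ vanishes at both ends. By Lemma~\ref{lm:edge},
\[
N(I)=\sqrt{\frac n{2\pi}}\bigl(1+3\delta^2-\delta\eps+\cO(\eps^3)\bigr).
\]
The function $x(z)=Q_I(\Phi(z))$ has derivative $1/(1+\delta H_2)$, so
\[
x(z)=z-\frac\delta3H_3(z)+\delta^2\int_0^zH_2^2+\cO\bigl(\delta^3(1+|z|^7)\bigr).
\]
We have $\E[ZH_3(Z)]=0$, $\E H_3(Z)^2=6$ and $\E[Z\int_0^ZH_2^2]=\E H_2(Z)^2=2$. Thus $\sigma(I)^2=1+\frac{14}3\delta^2+\cO(\delta^3)$, and
\[
\frac{c_n}{\sqrt{n/2\pi}}\le1+\frac{16}3\delta^2-\delta\eps+\cO(\eps^3)=1-\frac3{64}\eps^2+\cO(\eps^3).
\]

\paragraph*{Lower bound}
Apply Lemma~\ref{lm:cs} to $f_n$, with the same $\chi$ and with $M=e^{\gamma H_2}$, where $\gamma=-\eps/32$. Since $\E x(Z)^2=1$, integration by parts and the Cauchy--Schwarz inequality give
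\[
\E[Mx']=\E[(ZM-M')x]\le\frac{e^{-\gamma}(1-2\gamma)}{(1-4\gamma)^{3/4}}=1+\frac{\eps^2}{256}+\cO(\eps^3).
\]
For $|z|\le\ln n$, we use Lemma~\ref{lm:edge} with $k=n-1$ and $y=\chi(z)\sqrt{\eps/v}$. As $3\delta+\gamma-\eps/2=-\eps/4$, it yields
\[
\ln\Bigl(\sqrt{2\pi(n-1)}\;g(\chi(z))\chi'(z)M(z)\Bigr)=-\frac\eps2-\frac\eps4H_2(z)+P(z)+\cO\bigl(\eps^3(1+z^6)\bigr),
\]
where
\[
P(z)=3\delta\eps-3\delta^2-\delta\eps zH_3(z)-\tfrac92\delta^2H_2(z)^2,\qquad\E P(Z)=3\delta\eps-12\delta^2=\frac{45}{256}\eps^2 .
\]
All terms of this expansion tend to zero uniformly on $|z|\le\ln n$, and the Gaussian integral of a fixed polynomial over $|z|>\ln n$ is $\cO(\eps^3)$. Expanding the exponential, we obtain
\[
\sqrt{2\pi(n-1)}\,\Bigl(\E\sqrt{g(\chi)\chi'M}\Bigr)^2\ge e^{-\eps/2}\Bigl(1+\frac12\E P+\frac{\eps^2}{64}+\cO(\eps^3)\Bigr)^2=e^{-\eps/2}\Bigl(1+\frac{53}{256}\eps^2+\cO(\eps^3)\Bigr).
\]
Finally, $\sqrt{n/(n-1)}=e^{\eps/2}\bigl(1-\frac{64}{256}\eps^2+\cO(\eps^3)\bigr)$. Lemma~\ref{lm:cs} now gives
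\[
\frac{c_n}{\sqrt{n/2\pi}}\ge1+\frac{53-64-1}{256}\eps^2+\cO(\eps^3)=1-\frac3{64}\eps^2+\cO(\eps^3).
\]
The bounds agree, and $\eps^2=n^{-2}+\cO(n^{-3})$.
\end{proof}

\section{Special cases and variations}

\paragraph*{Variance 1, length at least 3}
The density proportional to $(2n+1-x^2)^{n-1}$ on $|x|\le\sqrt{2n+1}$ has variance 1 and the correct support, and it equals $f_n$ for $n=1$ and $n=2$. For $n\ge3$, however, its Fisher information is finite. By Theorem~\ref{thm:support} it is then not optimal.

\paragraph*{Unknown mean, unequal known scales}
Suppose the noise in the $i$th sample is scaled by a known factor $1/a_i$. After rescaling the samples, the collection consists of the densities $\prod_if(x_i-a_i\mu)$ with $|\mu|\le\alpha/2$. The support of the best shape depends only on the number of samples, however noisy some of them are.

\begin{corollary}
Let $r\ge1$ and $a_1,\dots,a_n>0$. Among densities with $\int|x|^rf\le1$, the attenuation of this collection has a unique minimizer, the same for all $\alpha>0$. It is even and log-concave, and its support has radius $(nr+1)^{1/r}$.
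\end{corollary}
\begin{proof}
Let $s=\sum_ia_i$, and redefine $N(I)=\frac12\E|\sum_ia_i\psi(U_i)|+\frac s2(I(0)+I(1))$. Lemmas~\ref{lm:exact} and~\ref{lm:hull} hold with $\mathbf a$ in place of $\mathbf 1$ and with weighted sums. So does~\eqref{eq:min}, with first term $sI(1/2)$. The proofs of Lemma~\ref{lm:exist} and Theorem~\ref{thm:unique} then apply. Let $c$ be the new minimum of $N\sigma$. The case $n=1$ is Example~\ref{eg:one}.

For $n\ge2$, follow the proof of Theorem~\ref{thm:support}. Removing a jump now lowers $N$ by at least $\min(a_1,a_2)bt$. In the first variation, write $S+\eps\sum_ia_i\eta(U_i)$ as the convex combination of $S+2s\eps1_B(U_i)$ and $S-2s\eps1_{1-B}(U_i)$ with weights $a_i/(2s)$. This gives~\eqref{eq:el} with $c/s$ in place of $c/n$ and with $G=\sum_i\frac{a_i}sG_i$, where $G_i$ is the distribution function of $a_i^{-1}\sum_{j\ne i}a_j\rho(X_j)$. As before, $\rho(Y)$ has distribution function $G$, so
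\[
\E\bigl(\rho(Y)-\rho(X)\bigr)_+=\sum_i\frac{a_i}s\cdot\frac c{a_i}=\frac{nc}s .
\]
The computation in~\eqref{eq:radius} evaluates the same expectation as $\frac cs\cdot\frac{R^r-1}r$. Hence $R^r=nr+1$.
\end{proof}

\paragraph*{Unknown mean and variance}
Orlitsky and Santhanam also compute the Gaussian attenuation when both parameters are unknown. Lemmas~\ref{lm:exact} and~\ref{lm:hull} rely on the ordering of a single parameter, and we leave the best shape for the two-parameter collection open.

\end{document}
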